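\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Hd}{\mathcal{H}^d}
\newcommand{\lH}{\lambda_{\mathcal H}}
\newcommand{\dH}{d_{\mathcal H}}
\newcommand{\CR}{\mathcal{C}^1_R}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[A dimension threshold for a Bonnesen type ratio]{A dimension threshold for the existence of optimal sets for a Bonnesen type ratio among sets with an interior cone condition and small deficit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The inequality of Fusco, Gelli and Pisante bounds the deviation $\lH$ from the spherical shape in terms of the isoperimetric deficit $D$. We minimize the associated ratio, which is $D/\lH^{n-1}$ for $n\ge4$, among the subsets of $\R^n$, not necessarily convex, that have the volume of the unit ball, satisfy the interior cone condition with aperture $\pi/2$ and radius $R<\sqrt2$, and have $0<D\le\delta$. For $\delta$ small we prove that a minimizer exists if and only if $n\le4$. For $n\ge5$ the infimum is an explicit constant, independent of $R$ and $\delta$. For $n\ge4$ we also find the unique set of least deficit in this class with a given small deviation.
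\end{abstract}

\maketitle

\section{Introduction}

Bonnesen \cite{Bo} showed that the isoperimetric deficit of a planar convex set controls its Hausdorff distance from a disc, and Fuglede \cite{Fu} treated convex sets in every dimension. For arbitrary sets no such estimate holds, and one uses the Fraenkel asymmetry instead \cite{FMP}. Fusco, Gelli and Pisante \cite{FGP} found that an interior cone condition is enough to recover the Hausdorff distance.

Let $B_r(z)$ be the closed ball with radius $r$ and center $z$, and let $B_r=B_r(0)$, $B=B_1$, $\omega_n=|B|$. For a compact set $E\subset\R^n$ with $|E|=|B_r|$ we put
$$D(E)=\frac{P(E)-P(B_r)}{P(B_r)},\qquad \lH(E)=\min_{z\in\R^n}\frac{\dH(E,B_r(z))}{r},$$
where $P$ is the perimeter and $\dH$ the Hausdorff distance.

\begin{defn}
The class $\CR$ consists of the closed sets $E\subset\R^n$ with $|E|=\omega_n$ such that every $x\in\partial E$ is the vertex of a sector
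$$\{y:\ |y-x|<R,\ \ (y-x)\cdot\nu>|y-x|/\sqrt2\}\subset E,\qquad |\nu|=1.$$
\end{defn}

Each such set is compact and is the closure of its interior. The ball belongs to $\CR$ exactly when $R\le\sqrt2$. For $0<D(E)<1$ we define
$$\F(E)=\begin{cases}D(E)/\lH^2(E)&\text{for } n=2,\\
D(E)\log\frac1{D(E)}\big/\lH^2(E)&\text{for } n=3,\\
D(E)/\lH^{n-1}(E)&\text{for } n\ge4.\end{cases}$$
The result of \cite{FGP} then reads as follows.

\begin{thm}\label{FGP}
For every $R>0$ there are $\delta_R\in(0,1)$ and $C>0$, depending on $n$ and $R$, such that $\F(E)\ge1/C$ for all $E\in\CR$ with $0<D(E)<\delta_R$.
\end{thm}

Bove, Croce and Pisante \cite{BCP} proved that, for $n=2$ and $R$ small, $\F$ has a minimizer among the convex sets of $\CR$. Earlier, Alvino, Ferone and Nitsch \cite{AFN} had found the planar convex set of least deficit with a given deviation. In \cite{BCP3} existence is proved for a modification of $\F$ on convex bodies of $\R^3$. The main step there is the bound $\liminf\F\ge1/3$ along convex bodies tending to a ball. All these results use convexity.

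We ask how far existence extends in the setting of Theorem \ref{FGP} itself, that is, in any dimension and on the class
$$\mathcal A_{R,\delta}=\{E\in\CR:\ 0<D(E)\le\delta\}.$$
Some bound on the deficit is needed, as two distant balls show when $R$ is small. Set $\gamma_2=1/2$, $\gamma_3=1$ and, for $n\ge4$,
\begin{equation}\label{gamma}
\gamma_n=\frac{\sqrt2\,\omega_{n-1}}{n\omega_nA^{n-2}},\qquad A=1+I,\qquad I=\int_1^\infty\frac{dr}{\sqrt{2r^{2n-4}-1}}.
\end{equation}
For $R<\sqrt2$ and $\delta$ small, depending on $n$ and $R$, we prove the following (Theorem \ref{main}).
\begin{itemize}
\item If $n\le4$, then $\F$ has a minimizer in $\mathcal A_{R,\delta}$. The minimum is smaller than $\gamma_n$ and tends to $\gamma_n$ as $\delta\to0$.
\item If $n\ge5$, then the infimum of $\F$ on $\mathcal A_{R,\delta}$ equals $\gamma_n$ and is not attained.
\end{itemize}
Convex bodies of volume $\omega_n$ close to a ball belong to $\CR$, so this also raises the constant $1/3$ of \cite{BCP3} to $1$.

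Non-existence follows from an exact form of Theorem \ref{FGP}. For $n\ge4$, $R<\sqrt2$ and every small value of $\lH$, there is a unique set of least deficit in $\CR$, up to rigid motions (Theorem \ref{profile}). It is not convex: its boundary is a piece of unduloid closed by two conical tips.

Comparing the infimum with the limit value at the ball is the strategy of \cite{CL,BCH,BCP,BCP3}, and the role of the dimension is reminiscent of \cite{BN}. We record the concentration of the deficit by limit measures, as in \cite{Li}, starting from the inequality of Fusco and Julin \cite{FJ}. Estimating the area of a body of revolution through its largest section is a classical device, see \cite{BF}.

\section{Main Results}

The two theorems are proved at the end of the section, after a series of lemmas. Until Lemma \ref{plane} we assume $n\ge3$. We write
$$d=n-1,\qquad m=n-2,\qquad\sigma=d\,\omega_d,\qquad \Sp=\partial B,\qquad \hat x=x/|x|,$$
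and $J(F)=P(F)-d\,|F|-\omega_n$. Note that
\begin{equation}\label{Jball}
J(B_r)=-\tfrac12 nd\,\omega_n(r-1)^2+O(|r-1|^3).
\end{equation}
The positive constants $C$ and $\kappa$ may change from line to line.

\begin{lem}\label{cone}
If a sector with vertex $x$ and radius $R$ lies below the horizontal hyperplane through $x$, then there is $v\in\R^d$, $|v|\le1$, such that its closure contains $x+(y,-s)$ whenever $0\le s\le R/3$ and $|y-sv|\le s$.
\end{lem}
\begin{proof}
We may assume that the axis is $(\sin\alpha\,e_1,-\cos\alpha)$ with $0\le\alpha\le\pi/4$. Take $v=\sin2\alpha\,e_1$. If $|y-v|\le1$, then $y_1\sin\alpha+\cos\alpha\ge0$ and
$$1+|y|^2\le1+2y_1\sin2\alpha+\cos2\alpha\le2(y_1\sin\alpha+\cos\alpha)^2 .$$
Since $|(y,-1)|<3$, the claim follows by homogeneity.
\end{proof}

For a bounded set $F$ of finite perimeter, let $\omega_d\rho(t)^d$ be the measure of its section at height $x_n=t$, and let $\bar\rho=\operatorname{ess\,sup}\rho$.

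\begin{lem}\label{schwarz}
For every continuous $\psi:[0,\bar\rho]\to[0,\pi/2]$,
$$P(F)\ge\sigma\int_\R\rho^m\sin\psi(\rho)\,dt+2\sigma\int_0^{\bar\rho}r^m\cos\psi(r)\,dr.$$
\end{lem}
\begin{proof}
The Schwarz symmetral $F^*$ satisfies $P(F)\ge P(F^*)$, and $P(F^*)$ is the sum of $\sigma\int\rho^m\sqrt{1+\rho'^2}\,dt$ and of the singular variation of $\omega_d\rho^d$ (see \cite{BCF,Do}). Now $\sqrt{1+\rho'^2}\ge\sin\psi+|\rho'|\cos\psi$. Hence $P(F^*)$ is at least $\sigma\int\rho^m\sin\psi(\rho)\,dt$ plus the total variation of $t\mapsto\sigma\int_0^{\rho(t)}r^m\cos\psi\,dr$. This variation is at least twice the supremum of the function.
\end{proof}

We now construct the extremal sets. For small $c>0$, let $r_0$ be the smallest positive solution of $r+cr^{-m}=1/\sqrt2$ and $r_1$ the largest solution of $r+cr^{-m}=1$. As $c\to0$ we have $r_0\sim\eps:=(\sqrt2c)^{1/m}$ and $r_1=1+O(c)$. Define $\phi:[0,r_1]\to(0,\pi/2]$ and $f$ by
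$$\sin\phi(r)=\begin{cases}1/\sqrt2&\text{if } r\le r_0,\\ r+cr^{-m}&\text{if } r\ge r_0,\end{cases}\qquad f(r)=\int_r^{r_1}\tan\phi,$$
and set
$$Y_c=\{(y,t):|y|\le r_1,\ |t|\le f(|y|)\},\qquad L=f(0),\qquad Z_c=b_cY_c,$$
where $b_c$ is chosen so that $|Z_c|=\omega_n$. The function $w(r)=r^m\sin\phi(r)-r^d$ satisfies $w'\ge r^{m-1}/2$ on $(0,r_0)$ and equals $c$ on $[r_0,r_1]$. We put $w=c$ for $r>r_1$, and
$$\beta=2\sigma\int_0^{r_1}(r^m\cos\phi+w-c)\,dr.$$

\begin{lem}\label{compare}
For $c$ small,
\begin{equation}\label{ident}
P(Y_c)=d\,|Y_c|+2\sigma cL+\beta,\qquad |Y_c|=\beta+2m\omega_dcL,\qquad\beta=\omega_n-2\sigma\int_0^cL,
\end{equation}
where the last integral is taken in the parameter. Let $F$ be a bounded set of finite perimeter with $|F|=\omega_n$, let $b=\bar\rho/r_1$ and let $\ell\ge br_0$. Then
\begin{equation}\label{cal}
P(F)\ge P(Z_c)+\sigma b^m\Big\{2c(\ell-b_cL)+\int_\R\Big[w\Big(\frac{\rho(t)}b\Big)-w\Big(\frac{(\ell-|t|)_+}b\Big)\Big]dt\Big\}.
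\end{equation}
If equality holds, $F$ is a translate of $Z_c$ up to a null set.
\end{lem}
\begin{proof}
We have $P(Y_c)=2\sigma\int r^m\sec\phi$ and $d\,|Y_c|=2\sigma\int r^d\tan\phi$. The first identity follows from $\sec\phi=\sin\phi\tan\phi+\cos\phi$.

The function $d\,r^m\sec\phi-(nr^d+c)\tan\phi$ equals $(r^d\cos\phi)'$ on $(r_0,r_1)$, and its integral over $(0,r_0)$ is $r_0^d/\sqrt2$. So its integral over $(0,r_1)$ vanishes, that is, $d\,P(Y_c)=nd\,|Y_c|+2\sigma cL$. This gives the second identity.

For fixed $r\in(0,1)$, the integrand of $\beta$, extended by zero when $r>r_1$, is absolutely continuous in $c$. Its derivative is $-\tan\phi(r)$ when $r<r_1$. Since $\beta=\omega_n$ for $c=0$, the third identity follows. In particular $\beta>0$ for small $c$.

Lemma \ref{schwarz} with $\psi=\phi(\cdot/b)$ gives
$$P(F)\ge\frac{d\,\omega_n}b+\sigma b^m\int_\R w(\rho/b)\,dt+2\sigma b^d\int_0^{r_1}r^m\cos\phi\,dr.$$
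Moreover $\int w((\ell-|t|)_+/b)\,dt=2c\ell+2b\int_0^{r_1}(w-c)$. So \eqref{cal} holds with $P(Z_c)$ replaced by
$$G(b)=d\,\omega_n/b+2\sigma cb_cL\,b^m+\beta b^d .$$
The function $G$ is strictly convex, and \eqref{ident} gives $G(b_c)=P(Z_c)$ and $G'(b_c)=0$. This proves \eqref{cal}.

Equality forces $b=b_c$ and equality throughout the proof of Lemma \ref{schwarz}. As $\cos\psi<1$, the function $\rho^d$ is then absolutely continuous. It is first nondecreasing and then nonincreasing, and $|\rho'|=\cot\psi(\rho)$ a.e.\ on $\{\rho>0\}$. Hence $F^*$ is a translate of $Z_c$, possibly with a cylinder inserted at the equator. The volume excludes the cylinder. Finally, when $\rho^d$ is absolutely continuous and $\{\rho>0\}$ is an interval, $P(F)=P(F^*)$ implies that $F$ is a translate of $F^*$ up to a null set \cite{BCF,Do}.
\end{proof}

The next lemma is where dimensions four and five separate.

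\begin{lem}\label{expand}
Let $R<\sqrt2$. For $c$ small, $Z_c\in\CR$ and $\lH(Z_c)=b_cL-1$. As $c\to0$, we have $D(Z_c)\to0$ and $\F(Z_c)\to\gamma_n$, and $\lH(Z_c)\sim A\eps$ if $n\ge4$. Moreover, for $c$ small,
$$\F(Z_c)<\gamma_n\quad\text{if } n=3,4,\qquad\qquad\F(Z_c)>\gamma_n\quad\text{if } n\ge5.$$
\end{lem}
\begin{proof}
\textbf{Step 1.} We show that $l=L-1$ satisfies
\begin{equation}\label{l}
l=c\log\tfrac1c+O(c)\quad(n=3),\qquad l=A\eps+M\eps^2+o(\eps^2)\quad(n\ge4),
\end{equation}
where
$$M=\int_1^\infty r\big[(1-\tfrac12r^{-2m})^{-3/2}-1\big]\,dr-\frac12 .$$
Let $\Theta(s)=s/\sqrt{1-s^2}$, $\tilde\Theta(s)=\Theta(\min\{s,1/\sqrt2\})$ and $p=cr^{-m}$. Put $N=\tilde\Theta(r+p)-\tilde\Theta(p)-\Theta(r)$ and fix $\alpha\in(0,1/4]$. Since $\int_0^1\Theta=1$,
$$l=\int_0^\alpha\tilde\Theta(p)\,dr+\int_0^\alpha N\,dr+\Big[\int_\alpha^{r_1}\Theta(r+p)\,dr-\int_\alpha^1\Theta\Big]=l_1+l_2+l_3 .$$
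The substitution $s=r+p$ gives
$$l_3=c\Big(m\int_\alpha^1s^{-m-1}\Theta(s)\,ds-\alpha^{-m}\Theta(\alpha)\Big)+O(c^2).$$
We have $|N|\le Cr$ on $(0,\alpha)$. On $(\eps/\alpha,\alpha)$ we also have $|N|\le Crp(r+p)$, because $\Theta''(s)=O(s)$. For $m=1$ we get $l_1=c\log\frac1c+O(c)$ and $l_2+l_3=O(c)$.

Let $m\ge2$. Then $l_1=A\eps-c\alpha^{1-m}/(m-1)+O(c^3)$. If $m\ge3$, then $c=o(\eps^2)$. If $m=2$, the coefficient of $c$ in $l_3$ is $1/\alpha+O(\alpha)$. In both cases
$$|l_1+l_3-A\eps|\le(C\alpha+o(1))\eps^2,$$
with $C$ independent of $\alpha$. The interval $(\eps/\alpha,\alpha)$ contributes at most $C\alpha\eps^2$ to $|l_2|$, since there $p\le(\eps/r)^2$. By dominated convergence,
$$\eps^{-2}\int_0^{\eps/\alpha}N\,dr\to\int_0^{1/\alpha}r\big[\tilde\Theta'(r^{-m}/\sqrt2)-1\big]dr=M+O(\alpha).$$
Letting $\alpha\to0$ we obtain \eqref{l}.

\textbf{Step 2.} Put $k=2\omega_d/(n\omega_n)$. By \eqref{ident},
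$$J(Y_c)=2\sigma\Big(cl-\int_0^cl\Big),\qquad|Y_c|=\omega_n-2\omega_dc+O(cl),\qquad b_c=1+kc+O(cl).$$
Since $\sin\phi(r)\ge r/r_1$, we have $B_{r_1}\subset Y_c\subset B_L$. The diameter of $Y_c$ is $2L$, and $1-b_cr_1=O(c)=o(l)$. Hence, using \eqref{Jball} for the deficit,
\begin{gather*}
\lH(Z_c)=b_cL-1=l+kc+o(c),\\
D(Z_c)=(1+O(c))\Big[kd\Big(cl-\int_0^cl\Big)+\frac d2k^2c^2+o(c^2)\Big].
\end{gather*}
For $n=3$ we have $kd=1$ and $D(Z_c)=\frac12c^2(\log\frac1c+O(1))$. Thus
$$\F(Z_c)=1-\frac{\log\log(1/c)+O(1)}{2\log(1/c)}.$$
For $n\ge4$ we get $D(Z_c)=kc\,(A\eps+\frac{2d}nM\eps^2+\frac d2kc+o(\eps^2))$, and so
\begin{equation}\label{second}
\F(Z_c)=\gamma_n\Big[1-\frac dA\Big(\frac mnM+\frac{kc}{2\eps^2}\Big)\eps+o(\eps)\Big].
\end{equation}
For $m=2$ the integrand of $M$ has the primitive $\frac12(r^4-1)(r^4-\frac12)^{-1/2}-\frac12r^2$. So $M=0$, while $c/\eps^2=1/\sqrt2$. Since $M$ is strictly decreasing in $m$, for $m\ge3$ we have $M<0$, while $c/\eps^2\to0$. The stated inequalities follow from \eqref{second}.

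\textbf{Step 3.} It remains to check the cone condition for $Y_c$ with a radius $R'\in(R,\sqrt2)$. Fix a small $\alpha>0$ and let $x=(y,t)\in\partial Y_c$.

If $|y|\le\alpha$, we take the sector with vertical axis. Its points within distance $1/4$ of $x$ lie in $Y_c$, because $f$ is $1$-Lipschitz on $[0,1/2]$. If $|y|>\alpha$, we take the axis $-\hat x$. The points within distance $\alpha/2$ of $x$ lie in $Y_c$, because $\partial Y_c\to\Sp$ in $C^1$ away from the poles. In both cases, since $R'<\sqrt2$, the rest of the sector lies in $B_{1-\kappa}\subset Y_c$ for $c$ small.
\end{proof}

We turn to lower bounds. In the next three lemmas $E=E_j$ is a sequence in $\CR$ with $0<D=D(E_j)\to0$. We omit the index and pass to subsequences when convenient. Define $\mu$ by
$$\mu^2=D\log(1/D)\quad(n=3),\qquad\gamma_n\mu^d=D\quad(n\ge4).$$
Then $\sqrt D=o(\mu)$ and $\F(E)=\gamma_n(\mu/\lH(E))^d$.

By \cite[Theorem 1.1]{FJ}, for every set $F$ of finite perimeter with $|F|=|B_r|$, $\frac12\le r\le2$, there is a point $y$ such that
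\begin{equation}\label{FJ}
|F\Delta B_r(y)|^2+\int_{\partial^*F}\Big|\nu-\frac{x-y}{|x-y|}\Big|^2d\Hd\le C(n)D(F),
\end{equation}
where $\nu$ is the outer normal. We place the origin at a point $y$ that minimizes this integral for $F=E$. Let $\nu_r=\nu\cdot\hat x$ and $\nu_\tau=\nu-\nu_r\hat x$. Let $\Ex_F$ be the measure $(1-\nu_r)\Hd$ on $\partial^*F$, and $\Ex=\Ex_E$. The divergence theorem gives
\begin{equation}\label{J}
J(F)=\Ex_F(\R^n)-d\int_{F\Delta B}\Big|1-\frac1{|x|}\Big|\,dx .
\end{equation}
Since $J(E)=n\omega_nD$, we obtain in turn
\begin{equation}\label{apriori}
\Ex(\R^n)+\int_{E\Delta B}\Big|1-\frac1{|x|}\Big|\le CD,\qquad|E\Delta B|\le C\sqrt D,\qquad\dH(E,B)\le C\mu .
\end{equation}
For the last bound, Theorem \ref{FGP} gives $\dH(E,B_1(z))\le C\mu$ for some $z$, and $|B\setminus E|=o(\mu)$ forces $|z|\le C\mu$.

If $x\in\partial E$ and $|x|\ge1$, every unit direction $\zeta$ of the sector at $x$ satisfies $|x+R\zeta|\le1+C\mu$. Hence $\hat x\cdot\zeta\le-R/2+o(1)$. So Lemma \ref{cone} applies at $x$, with any vertical direction at distance $o(1)$ from $\hat x$.

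For $0<s<t<1/2$ we put
$$U_t^\pm=\{\xi\in\Sp:(1\pm t)\xi\in E\Delta B\},\qquad a^\pm(t)=\Hd(U^\pm_t),$$
and $\Sigma^\pm(s,t)=\{s<\pm(|x|-1)<t\}$. Levels are always chosen outside the null set where the slicing formulas fail. We fix a level $\tau$ with $\sqrt D=o(\tau)$ and $\tau=o(\mu)$. Let $E'=(E\cap B_{1+\tau})\cup B_{1-\tau}$, and let $B'$ be a ball with $|B'|=|E'|$.

\begin{lem}\label{energy}
For almost all $0<s<t<1/2$,
\begin{equation}\label{nested}
\Hd(U^\pm_t\setminus U_s^\pm)\le CD,\qquad P(E;\Sigma^\pm(s,t))\le CD/s^2 .
\end{equation}
There are levels $T\to0$ with $\mu=o(T)$ such that $\int_\tau^Tt\,a^\pm(t)\,dt=o(D)$ and, with $\Sigma^\pm=\Sigma^\pm(\tau,T)$ and $\Sigma=\Sigma^+\cup\Sigma^-$,
\begin{gather}
\Ex(\Sigma)+P(E;B_{1-T})+\big(P(E')-P(B')\big)\le(n\omega_n+o(1))D,\label{split}\\
\max_{|x|\le1-3T/4}\dist(x,E)^d\le(1+o(1))D.\label{deep}
\end{gather}
\end{lem}
\begin{proof}
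We drop the signs. The field $\varphi(\hat x)\hat x/|x|^d$ is divergence free, so for $\varphi\in C(\Sp)$
\begin{equation}\label{flux}
\int_{\partial^*E\cap\Sigma(s,t)}\frac{\varphi(\hat x)\,\nu_r}{|x|^d}\,d\Hd=\int_{U_s}\varphi-\int_{U_t}\varphi .
\end{equation}
For $0\le\varphi\le1$ the left side is at least $-CD$. This gives the first bound in \eqref{nested}. Since $\int_0^{1/2}s\,a(s)\,ds\le CD$, averaging that bound over $s\in(t/2,t)$ yields $a(t)\le CD/t^2$. Taking $\varphi=1$ we get the second bound in \eqref{nested}.

Let $\tau\le s\le1/4$. The coarea formula and $|\nu_\tau|^2\le2(1-\nu_r)$ give
$$\int_s^{2s}P_\Sp(U_t)\,dt\le C\big(D\cdot D/s^2\big)^{1/2}=CD/s .$$
The sets $U_t$ are small, so the isoperimetric inequality on $\Sp$ gives $a(t)\le Ca(t)^{1/d}P_\Sp(U_t)$. Therefore
$$\int_s^{2s}t\,a(t)\,dt\le CD\,(D/s^2)^{1/d}.$$
Summing over dyadic intervals we get $\int_\tau^{1/4}t\,a(t)\,dt=o(D)$. With $T_0=D^{1/(4d)}$, the same estimate provides levels $T'\in(T_0,2T_0)$ and $T\in(4T_0,8T_0)$ at which $a^-=o(D)$.

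The set $F=E\cup B_{1-T}$ satisfies $J(F)\le n\omega_nD-P(E;B_{1-T})+o(D)$. By \eqref{J}, $J(F)-J(E')=\Ex(\Sigma)+o(D)$. By \eqref{apriori}, $|E\Delta E'|\le CD/\tau=o(\sqrt D)$, so \eqref{Jball} gives $J(E')=P(E')-P(B')+o(D)$. This proves \eqref{split}.

The isoperimetric inequality for $E\cup B_{1-T'}$ gives $P(E;B_{1-T'})\le(n\omega_n+o(1))D$. The same bound then holds for $P(B_{1-T'}\setminus E)$. If $|x|\le1-3T/4$, the set $B_{1-T'}\setminus E$ contains an open ball of radius $\dist(x,E)$. The isoperimetric inequality now gives \eqref{deep}.
\end{proof}

Restrict the measure $2\Ex/(n\omega_nD)$ to $\Sigma^\pm$, project it radially onto $\Sp$, and let $\mm^\pm$ be the weak limit. By \eqref{split},
\begin{equation}\label{mass}
\mm^+(\Sp)+\mm^-(\Sp)\le2 .
\end{equation}

\begin{lem}\label{atoms}
Let $x=x_j\to\xi\in\Sp$ and $h>0$.
\begin{enumerate}
\item[a)] If $x\in E$ and $(|x|-1)/\mu\to h$, then $\mm^+(\{\xi\})\ge h^d$. For $n\ge4$ the inequality is strict if there are two such sequences $x,x'\in\partial E$ with $|x-x'|/\mu\to\infty$.
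\item[b)] Let $1-3T/4\le|x|\le1$, $\dist(x,E)/\mu\to h$ and $(1-|x|)/\mu\to s\in[0,\infty]$. Then $\mm^-(\{\xi\})\ge(h+s)^2$ if $n=3$, and $\mm^-(\{\xi\})>2h^d$ if $n\ge4$.
\end{enumerate}
\end{lem}
\begin{proof}
\textbf{Step 1.} We reduce to a graph. For the relevant sign, let $u=\int_\tau^T1_{U_t}\,dt$. Then $\int_\Sp u^2\le2\int_\tau^Tt\,a(t)\,dt=o(D)$. Put $g(p)=\sqrt{1+|p|^2}-1$, whose Legendre transform is $g^*(X)=1-\sqrt{1-|X|^2}$.

Let $X$ be a smooth tangent field with $|X|\le1$, supported in an open set $\Omega\subset\Sp$. Let $\Sigma_\Omega$ be the part of $\Sigma^\pm$ over $\Omega$. We have $|X||\nu_\tau|\le1-\nu_r+g^*(X)\nu_r$. The coarea formula and \eqref{flux} with $\varphi=g^*(X)$ give
$$\frac1{1+T}\int_\Sp u\operatorname{div}X\le\int_{\partial^*E\cap\Sigma_\Omega}\frac{|X||\nu_\tau|}{|x|^d}\,d\Hd\le\frac{\Ex(\Sigma_\Omega)}{(1-T)^d}+\int_\Sp g^*(X).$$
We take the supremum over $X$ and use $g(tp)\le t^2g(p)$ for $t\ge1$. This gives $\int_\Omega g(\nabla u)\le(1+o(1))\Ex(\Sigma_\Omega)$, where the integral includes the singular part of $\nabla u$.

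Let $\Omega$ be a cap about $\xi$ whose radius tends to zero. Let $\zeta$ be a cut-off function for $\Omega$, equal to $1$ on the cap of half the radius. If the radius decreases slowly enough, it is much larger than $\mu$ and than the distances from $\xi$ of the points in the statement, and $\int u^2|\nabla\zeta|^2=o(D)$. Let $\tilde u$ be $\zeta u$, read on $\R^d$ in normal coordinates. By convexity, $g(p+q)\le(1+t)g(p)+(1+1/t)|q|^2$ for all $t>0$. Hence
\begin{equation}\label{up}
\int_{\R^d}g(\nabla\tilde u)\le\tfrac12n\omega_nD\,\big(\mm^\pm(\{\xi\})+o(1)\big).
\end{equation}

\textbf{Step 2.} The set $\{(y,t):|t|<\tilde u(y)\}$ has perimeter $2\int g(\nabla\tilde u)+2|\{\tilde u>0\}|$. We apply Lemma \ref{schwarz} to it with $\sin\psi(r)=\min\{1,(\alpha\mu/r)^m\}/\sqrt2$, where $\alpha>0$. We find
\begin{equation}\label{low}
\int g(\nabla\tilde u)\ge\frac\sigma{\sqrt2}\int_0^\infty\min\{\rho,\alpha\mu\}^m\,dt-\sigma\int_0^1(1-\cos\psi)\,r^m\,dr .
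\end{equation}
Put $\varrho(t)=\liminf\rho(\mu t)/\mu$. For $n\ge4$, integration by parts gives
$$\int_0^\infty(1-\cos\psi)\,r^m\,dr=\frac{mI}{\sqrt2\,d}(\alpha\mu)^d .$$
So \eqref{gamma}, \eqref{up}, \eqref{low} and Fatou's lemma give
\begin{equation}\label{cost}
\mm^\pm(\{\xi\})\ge A^m\Big(d\int_0^\infty\min\{\varrho,\alpha\}^m\,dt-mI\alpha^d\Big)\qquad\text{for all }\alpha>0.
\end{equation}
For $n=3$, suppose that $\varrho>0$ on $(0,H)$ and take $\alpha=\sqrt2H/\log(1/\mu)$. The right side of \eqref{low} is at least
$$(2\pi-\pi+o(1))\,H^2\mu^2/\log(1/\mu)=(2\pi+o(1))H^2D .$$
Hence $\mm^\pm(\{\xi\})\ge H^2$.

\textbf{Step 3.} We prove a). Moving $x$ outwards along its ray, we may assume $x\in\partial E$. After dilation by $1/\mu$ about $\hat x$, polar coordinates converge locally uniformly to Cartesian ones. By Lemma \ref{cone}, for some $|v|\le1$ the dilated sets $E\cap\Sigma^+$ eventually contain each compact subset of
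$$\{(y,t):0<t<h,\ |y-(h-t)v|<h-t\}.$$
The sections of this set are nested, so $\varrho(t)\ge h-t$. This settles $n=3$. For $n\ge4$, \eqref{cost} with $\alpha=h/A$ gives the bound $A^m(d\,h\alpha^m-mA\alpha^d)=h^d$. With two sequences we have $\varrho(t)\ge2^{1/d}(h-t)$, and the inequality is strict.

\textbf{Step 4.} We prove b). Let $n=3$ and $0<h'<h$, and take a level $t_1=1-|x|+(h'+o(1))\mu$. Then $U_{t_1}$ contains a cap $\Gamma$ of radius $\kappa\mu$ about $\hat x$. By \eqref{nested},
$$\int_\Gamma(t_1-\tau-u)_+\le CDt_1=o(t_1\mu^2).$$
So $u\ge(1-o(1))t_1$ on half of $\Gamma$. Hence $\varrho>0$ on $(0,h'+s)$, and Step 2 applies.

Let $n\ge4$. The inner half of the ball about $x$ that misses $E$ gives $\varrho(t)\ge\sqrt{h^2-t^2}$. By homogeneity it is enough to show that the right side of \eqref{cost} exceeds $2$ for $\varrho=\sqrt{1-t^2}$ and some $\alpha$. The substitution $v=r^{1-m}$ gives
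$$(m-1)I=\int_0^1\big(2-v^{2m/(m-1)}\big)^{-1/2}dv\in\big[1/\sqrt2,\ \pi/4\big].$$
For $m=2$ we take $\alpha=4/5$ and obtain
$$2A^2\big(1-(3/5)^3-(4/5)^3I\big)\ge2\cdot1.7^2\cdot0.38>2 .$$
For $m\ge3$ we take $\alpha=1/A$ and put $p=1-\alpha=I\alpha$, so that $1/(\sqrt2m)\le p\le1/3$. Let $t_0=\sqrt{1-\alpha^2}\ge\sqrt{5p/3}$. By concavity of $\varrho$, we have $d\int\min\{\varrho,\alpha\}^m\ge\alpha^m(1+mt_0)$. So the right side of \eqref{cost} is at least
$$1+m(t_0-p)\ge1+m\sqrt p\,\frac{\sqrt5-1}{\sqrt3}\ge1+0.59\sqrt m>2 .\qedhere$$
\end{proof}

We write $\Lambda(y)=\max_{x\in E}|x-y|$.

\begin{lem}\label{limit}
We have $\limsup\lH(E)/\mu\le1$. If $n\ge4$ and $\lH(E)/\mu\to1$, then after a rotation the following hold for some $\theta\in(0,1/3]$.
\begin{enumerate}
\item[1)] $\mm^+$ consists of two unit masses at the poles $\pm e_n$, and $\mm^-=0$.
\item[2)] For $j$ large, $\Lambda(y)\ge1+\lH(E)$ whenever $|y|\le\theta\mu$.
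\item[3)] Each pole is the limit of points $x\in E$ with $|x|=1+\mu+o(\mu)$.
\item[4)] $\Ex(\{|\hat x\cdot e_n|\le3/4\})=o(D)$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $h^\pm(\xi)=\mm^\pm(\{\xi\})^{1/d}$. For $n=3$ let $\iota=0$. For $n\ge4$ let $\iota=\limsup\max_B\dist(\cdot,E)/\mu$. Since $\gamma_n<1$, \eqref{deep}, \eqref{mass} and Lemma \ref{atoms} b) give $\iota<1$. For fixed $z\in\R^n$ we claim that
\begin{align}
\limsup\frac{\Lambda(\mu z)-1}\mu&\le\sup_\xi\,(h^+(\xi)-z\cdot\xi),\label{out}\\
\limsup\max_{x\in B_1(\mu z)}\frac{\dist(x,E)}\mu&\le\max\Big\{\iota,\ \sup_\xi\,(h^-(\xi)+z\cdot\xi)\Big\}.\label{in}
\end{align}
The first follows from Lemma \ref{atoms} a). For the second, note that $|x|\le1+\mu z\cdot\hat x$ on $B_1(\mu z)$. If $|x|>1$, we apply Lemma \ref{atoms} b) to $\hat x$. If $|x|\le1$ and $n\ge4$, we use the definition of $\iota$. If $|x|\le1$ and $n=3$, we use \eqref{deep}, or Lemma \ref{atoms} b) with $s\ge-z\cdot\xi$.

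Let $h_1\ge h_2$ be the two largest of all the numbers $h^\pm(\xi)$, with $h_1=h^\pm(\xi_1)$. By \eqref{mass}, $h_1^d+h_2^d\le2$. The choice $z=\pm\frac12(h_1-h_2)\xi_1$ gives
$$\limsup\lH(E)/\mu\le\max\{\iota,(h_1+h_2)/2\}\le1 .$$

Suppose now that $n\ge4$ and $\lH(E)/\mu\to1$. Then $h_1=h_2=1$, and these two atoms carry all the mass. Let $\theta=(1-\iota)/3$. For $|y|\le\theta\mu$, every point of $B_1(y)$ is within $(\iota+\theta+o(1))\mu<\lH(E)$ of $E$. This proves 2). So the right side of \eqref{out} is at least $1$ for all small $z$. This is possible only if both atoms belong to $\mm^+$ and are antipodal, which is 1).

If 3) failed at $e_n$, then along a subsequence $|x|\le1+(1-2t)\mu$ on $E\cap\{x_n\ge0\}$ for some $t\in(0,\theta)$. This gives $\Lambda(-t\mu e_n)\le1+(1-t+o(1))\mu$, against 2). The other pole is treated in the same way.

By 1), $\Ex(\Sigma)=(n\omega_n+o(1))D$. So \eqref{split} gives $P(E;B_{1-T})=o(D)$ and $D(E')=o(D)$. Let $y$ be the point given by \eqref{FJ} for $E'$. By \eqref{apriori}, $|y|\le C\sqrt D$. Consider
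$$\frac12\int_{\partial^*E}\Big|\nu-\frac{x-y}{|x-y|}\Big|^2d\Hd .$$
The complement of $\Sigma$ contributes $o(D)$. The set $\Sigma$ contributes $\Ex(\Sigma)+o(D)$, because $P(E;\Sigma)\to0$ by \eqref{nested}. By our choice of the origin, $\Ex(\R^n)\le\Ex(\Sigma)+o(D)$. Together with 1), this proves 4).
\end{proof}

The last lemma treats the plane, by reduction to convex sets. These are covered by \cite{AFN}, but a short direct estimate suffices here.

\begin{lem}\label{plane}
Let $n=2$ and $R<\sqrt2$. Then $\liminf\F(E)\ge1/2$ as $D(E)\to0$ in $\CR$. Moreover $\CR$ contains sets of arbitrarily small deficit with $\F<1/2$.
\end{lem}
\begin{proof}
\textbf{Step 1.} Let $K$ be a convex body with support function $h_K=P(K)/2\pi+\sum_{k\ge1}(a_k\cos kt+b_k\sin kt)$. Hurwitz's formula reads
$$P(K)^2-4\pi|K|=2\pi^2\sum_{k\ge2}(k^2-1)(a_k^2+b_k^2).$$
By duality, the least Hausdorff distance $\Delta$ from $K$ to a disc of radius $P(K)/2\pi$ equals $\int(h_K-P(K)/2\pi)\,d\varsigma$. Here $\varsigma$ is a signed measure of total variation at most $1$ with $\int e^{it}d\varsigma=0$. For $|t|\le\pi$,
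$$\sum_{k\ge2}\frac{\cos kt}{k^2-1}-\frac{\cos t}4=\frac{1-(\pi-|t|)\sin|t|}2\in\Big[-\frac12,\frac12\Big].$$
Hence $\sum_{k\ge2}|\int e^{ikt}d\varsigma|^2/(k^2-1)\le1/2$. The Cauchy--Schwarz inequality gives $4\pi^2\Delta^2\le P(K)^2-4\pi|K|$.

\textbf{Step 2.} Let $E\in\CR$ with $D=D(E)\to0$. By \cite{ACMM}, $E$ splits into indecomposable components whose perimeters add up to $P(E)$. By the isoperimetric inequality, one of them has area $\pi-o(1)$, so it contains all the sectors up to null sets. It has density zero at almost every point of the reduced boundary of any other component. Such points are vertices of sectors, so there is no other component.

By \cite{ACMM} again, $E$ is bounded by an outer Jordan curve $\Gamma$ and by Jordan curves around its holes, with total length $P(E)$. Let $K$ be the convex hull of $\Gamma$. Then $|K|\ge\pi$ and $P(K)\le2\pi(1+D)$. By Step 1, $\Delta^2\le2D+D^2$. In particular, the segments of $\partial K$ have length $o(1)$.

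The holes have perimeter at most $2\pi D$. Any other point of $K\setminus E$ lies between a segment of $\partial K$ and an arc of $\Gamma$ with the same endpoints. The arc is longer than the segment by at most $2\pi D$, so both lie in an ellipse with minor axis $o(\sqrt D)$. Hence $\dH(E,K)=o(\sqrt D)$, and $\lH^2(E)\le(2+o(1))D$.

\textbf{Step 3.} The intersection of the unit discs with centers $(0,\pm\sin t)$ has area $\pi-2t-\sin2t$, perimeter $2\pi-4t$ and diameter $2\cos t$. We rescale it to area $\pi$. It is convex and tends to $B$ as $t\to0$, so for small $t$ it contains the sectors of radius $R$ directed from its boundary to the origin. With $s=2t/\pi$,
$$D=\tfrac12s^2+\big(1-\tfrac{\pi^2}{12}\big)s^3+O(s^4),\qquad\lH\ge s+\big(\tfrac32-\tfrac{\pi^2}8\big)s^2+O(s^3).$$
Thus $\F\le\frac12-\frac12(1-\frac{\pi^2}{12})s+O(s^2)<\frac12$ for small $s>0$.
\end{proof}

We can now identify the extremal sets. Lemma \ref{compare} controls the diameter, whereas $\lH$ may be larger than half the diameter minus one. The proof deals with this gap.

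\begin{thm}\label{profile}
Let $n\ge4$ and $0<R<\sqrt2$. There exists $\bar c>0$ such that, for $0<c<\bar c$, we have $Z_c\in\CR$ and
$$D(E)\ge D(Z_c)\qquad\text{for all } E\in\CR \text{ with } \lH(E)\ge\lH(Z_c).$$
Equality holds only if $E$ is congruent to $Z_c$.
\end{thm}
\begin{proof}
Consider sequences $c\to0$ and $E\in\CR$ with $\lH(E)\ge\lH(Z_c)$ and $P(E)\le P(Z_c)$. It is enough to prove that $E$ is congruent to $Z_c$ along a subsequence. Lemmas \ref{expand} and \ref{limit} give $\lH(E)\sim\lH(Z_c)\sim\mu$. So 1)--4) of Lemma \ref{limit} hold, $r_0$ is comparable to $\mu$, and $c$ is comparable to $\mu^m$.

\textbf{Step 1.} We give a condition under which the integrand in \eqref{cal} is nonnegative. Let $F\subset B_{1+o(1)}$ with $|F|=\omega_n$ and $D(F)\to0$. Then $b\to1$. Fix $\alpha>0$, cut $F$ at a height $|t|<1-\alpha$, and apply the isoperimetric inequality to both pieces. This gives $\rho(t)\ge\kappa(\alpha)$ for almost all such $t$.

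Suppose that $F$ contains two sectors of a fixed radius, with vertices at heights $\ge\ell$ and $\le-\ell$, where $\ell\to1$. Suppose that they lie respectively below and above their vertices. Then Lemma \ref{cone} gives $\rho(t)\ge\min\{\ell-|t|,\kappa\}$. Since $w$ is nondecreasing, and constant beyond $r_0\to0$, the integrand in \eqref{cal} is nonnegative.

\textbf{Step 2.} We choose a center. Let $y$ minimize $\Lambda$ on $B_{\theta\mu}$, and write $\Lambda=\Lambda(y)$. By 2) and \eqref{out},
$$b_cL\le1+\lH(E)\le\Lambda\le1+\mu+o(\mu).$$
Then 3) gives $y\cdot e_n=o(\mu)$. By the optimality condition for the convex function $\Lambda(\cdot)$, there are $n+1$ points $x_i=y+\Lambda q_i\in\partial E$, possibly repeated, with $|q_i|=1$, and a convex combination $\bar q=\sum t_iq_i$, such that one of the following holds:
\begin{enumerate}
\item[a)] $\bar q=0$;
\item[b)] $|y|=\theta\mu$ and $\bar q$ is a positive multiple of $y$.
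\end{enumerate}
Put $\chi=|\bar q|$. Since $|x_i|\ge1+\mu/2$, Lemma \ref{atoms} a) shows that each $x_i$ tends to a pole. Hence $|x_i|=1+\mu+o(\mu)$. Also $\chi\to0$, because in case b) $\chi=\bar q\cdot\hat y$.

The points therefore form two groups, one near each pole, with total weights $W_\pm\to1/2$. Let $\eta$ be the larger of the diameters of the two groups. The strict inequality in Lemma \ref{atoms} a) gives $\eta=O(\mu)$. For $x_i$ in the upper group and $x_k$ in the lower one we have $|W_+q_i+W_-q_k|\le\chi+\eta$. Therefore
\begin{equation}\label{balance}
|W_+-W_-|\le\chi+\eta,\qquad|q_i+q_k|\le4(\chi+\eta).
\end{equation}

\textbf{Step 3.} We treat case a). Take $y$ as the origin and $q_1$ as the vertical direction. By \eqref{balance}, the heights of all the $x_i$ have absolute value between $\ell:=\Lambda-C\eta^2$ and $\Lambda$. Step 1 applies to $E$.

If $\eta=0$, then $\ell\ge b_cL$, and equality must hold in \eqref{cal}. So $E$ is congruent to $Z_c$ up to a null set. The congruence is exact, since both sets are the closures of their interiors.

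Suppose $\eta>0$. Take two points at distance $\eta$ in one group, say the upper one. Let $s\in[r_0/4,r_0/2]$. By Lemma \ref{cone}, the section of $E$ at height $\ell-s$ contains two balls of radius $s$. The difference of their centers is an affine function of $s$, whose value at $s=0$ has norm at least $\eta/2$. Hence its norm is at least $\eta/20$ on half of $[r_0/4,r_0/2]$. Since $\eta=O(r_0)$, for these $s$ we have $\rho(\ell-s)\ge s+\kappa\eta$. As $w'\ge r^{m-1}/2$ on $(0,r_0)$, the integral in \eqref{cal} is at least $\kappa r_0^m\eta$. Thus
$$P(E)-P(Z_c)\ge\mu^m(\kappa\eta-C\eta^2)>0,$$
a contradiction.

\textbf{Step 4.} We exclude case b), working in the original coordinates. The component of $y$ orthogonal to $q_i$ has length at least $\theta\mu/2$. So $|x_i|\ge\Lambda+q_i\cdot y+\kappa\mu^2$, and
$$\sum t_i|x_i|\ge\Lambda+\kappa\mu\vartheta,\qquad\text{where }\vartheta=\chi+\mu .$$
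Let $p_\pm$ be points of largest norm in the two groups. We have $|p_+|-|p_-|=o(\mu)$ and $|\hat x_i-q_i|\le C\mu$. So \eqref{balance} gives
\begin{equation}\label{gain}
\ell:=\frac{|p_+|+|p_-|}2\ge\Lambda+\kappa\mu\vartheta,\qquad|\hat p_++\hat p_-|\le C\vartheta .
\end{equation}

We now deform $E$ so as to align $p_+$, $0$ and $p_-$. Choose a skew-symmetric matrix $Q$ with $|Q|\le C\vartheta$ and $e^Q\hat p_+=-\hat p_-$. The field $Q\xi$ on $\Sp$ is divergence free. So its contraction with the volume form is a closed $(d-1)$-form, which is exact because $d\ge2$. We take a primitive that depends linearly on $Q$ and multiply it by a fixed cut-off function. Its differential corresponds to a divergence free field with $C^1$ norm $O(\vartheta)$, equal to $Q\xi$ on $\{\xi_n>1/2\}$ and to $0$ on $\{\xi_n<-1/2\}$.

Let $\varphi$ be the flow of this field at time one, and let $F$ be the image of $E$ under $x\mapsto|x|\varphi(\hat x)$. The map $\varphi$ preserves measure. It is the rotation $e^Q$ on $\{\xi_n>3/4\}$ and the identity on $\{\xi_n<-3/4\}$. Elsewhere its differential is within $O(\vartheta)$ of an isometry. Hence $|F|=\omega_n$ and, by 4),
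\begin{align*}
P(F)&=\int_{\partial^*E}\sqrt{\nu_r^2+|(\nabla\varphi)^{-\top}\nu_\tau|^2}\;d\Hd\\
&\le P(E)+C\vartheta\,\Ex(\{|\hat x\cdot e_n|\le3/4\})=P(E)+o(\vartheta\mu^d).
\end{align*}
The images of $p_\pm$ are at distance $2\ell$, and near $p_\pm$ the deformation is rigid. So Step 1 applies to $F$, with the vertical axis through these images and the origin at their midpoint. By \eqref{cal} and \eqref{gain},
$$P(F)\ge P(Z_c)+\kappa c\mu\vartheta\ge P(Z_c)+\kappa\vartheta\mu^d .$$
Therefore $P(E)>P(Z_c)$, a contradiction.
\end{proof}

\begin{thm}\label{main}
Let $n\ge2$ and $0<R<\sqrt2$. There exists $\bar\delta=\bar\delta(n,R)>0$ such that the following hold for $0<\delta<\bar\delta$.
\begin{enumerate}
\item[a)] If $n\le4$, then $\F$ attains its minimum on $\mathcal A_{R,\delta}$. The minimum is smaller than $\gamma_n$ and tends to $\gamma_n$ as $\delta\to0$.
\item[b)] If $n\ge5$, then
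$$D(E)>\gamma_n\,\lH^{n-1}(E)\qquad\text{for all } E\in\mathcal A_{R,\delta},$$
and $\gamma_n$ cannot be replaced by a larger constant. In particular, $\F$ has no minimizer in $\mathcal A_{R,\delta}$.
\end{enumerate}
\end{thm}
\begin{proof}
a) Let $\delta<\min\{\delta_R,1/3\}$. By Lemmas \ref{limit} and \ref{plane}, $\liminf\F\ge\gamma_n$ as $D\to0$. By Lemmas \ref{expand} and \ref{plane}, the infimum on $\mathcal A_{R,\delta}$ is smaller than $\gamma_n$. So the infimum tends to $\gamma_n$ as $\delta\to0$. Moreover, along a minimizing sequence $E_j$ the deficit stays away from zero, and hence so does $\lH(E_j)$.

By Theorem \ref{FGP}, after translations the sets $E_j$ are equibounded. A subsequence converges in the Hausdorff distance to a compact set $E_0$, and in $L^1$ to a set $F\subset E_0$. The cone condition gives $|E_j\cap B_r(x)|\ge\kappa r^n$ for $x\in E_j$ and $r\le R$. So $F$ has positive lower density at every point of $E_0$, and therefore $|E_0\setminus F|=0$. Thus $|E_0|=\omega_n$ and $D(E_0)\le\liminf D(E_j)$.

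As in \cite[Lemma 2.1]{BCP}, every point of $\partial E_0$ is a limit of points of $\partial E_j$, and their sectors pass to the limit. So $E_0\in\CR$. Since $\lH(E_0)=\lim\lH(E_j)>0$, the set $E_0$ is not a ball and belongs to $\mathcal A_{R,\delta}$. The numerator of $\F$ is increasing in $D$ on $(0,1/3)$, so $E_0$ is a minimizer.

b) The function $c\mapsto\lH(Z_c)$ is continuous and tends to zero with $c$. By Theorem \ref{FGP}, if $\bar\delta$ is small, every $E\in\mathcal A_{R,\delta}$ has $\lH(E)=\lH(Z_c)$ for some $c$ to which Lemma \ref{expand} and Theorem \ref{profile} apply. Hence $\F(E)\ge\F(Z_c)>\gamma_n$. On the other hand, $Z_c\in\mathcal A_{R,\delta}$ for small $c$, and $\F(Z_c)\to\gamma_n$.
\end{proof}

\begin{rem}
For $n=4$ and $\delta$ small, the argument of b) shows that every minimizer is congruent to one of the sets $Z_c$. Since $\CR$ shrinks as $R$ grows, the inequality in b) holds for every $R>0$. We prove its sharpness, and the existence in a), only for $R<\sqrt2$. The thresholds $\bar c$ and $\bar\delta$ are not explicit.
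\end{rem}

\end{document}
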